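# Smallest maximal independent sets in recursive Markov random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depending on the order in which it reads the vertices, the greedy algorithm can return any maximal independent set of a graph. We determine its worst output on the recursive Markov random graph $G^r_{n,p}$ of Gupte and Zhu, for fixed $p,r\in(0,1)$. They proved that w.h.p. some independent set has size $\frac{1-r}{2+\epsilon}\frac{n}{\log n}$, and that the natural vertex order yields one of size $\Omega(n^{(1-r)/(2-r)})$. We prove that, almost surely as the graph grows, the *smallest* maximal independent set has size
$$\frac{(1-r)\,n}{\log n+\xi+o(1)},$$
where $\xi$ is a finite, non-constant random variable. The natural order obeys the same formula with a strictly smaller random constant. It is therefore the worst order to first order, as Gupte and Zhu suggested, but almost surely not to second order. We also show that w.h.p. the domination number has order $n^{(1-r)/(2-r)}$, which accounts for their exponent, and that the minimum-degree greedy algorithm has bounded performance ratio.

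**Keywords.** Independent domination, Greedy algorithm, Hawkins sieve, Martingales, Non-concentration

**MSC.** 05C80, 05C69, 60G42, 90C27

## 1 Introduction

An independent set in a graph $G$ is maximal if it is also dominating, meaning that every vertex outside it has a neighbour inside it. The least size of a maximal independent set is the independent domination number $i(G)$. It lies between the domination number $\operatorname{dom}(G)$ and the stability number $\alpha(G)$. The greedy algorithm reads the vertices in some order and keeps each one that has no neighbour among those already kept. Its possible outputs are exactly the maximal independent sets, so $i(G)$ is the best guarantee that holds for all orders.

In the binomial random graph $G_{n,p}$ with fixed $p$, even an adversarial order does little harm. The greedy output in a fixed order [3] and the domination number [11] are both asymptotic to $\log_{1/(1-p)}n$, and hence so is $i(G_{n,p})$. We study the same question in the following model with dependent edges, due to Gupte and Zhu [4].

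**Definition.** Fix $p,r\in(0,1)$ and let $\gamma=1-r$. Put $p_0=p_1=p$ and $p_{j+1}=p_j(1-\gamma p_j)$ for $j\ge1$. Let $(X_j)_{j\ge0}$ be the Markov chain on $\{0,1\}$ with $X_0=0$ and
$$\mathbb P\{X_j=1\mid X_{j-1}=0\}=p_{j-1},\qquad \mathbb P\{X_j=1\mid X_{j-1}=1\}=r\,p_{j-1}.$$
Each positive integer $k$ receives an independent copy $(X^k_j)_j$ of this chain, and is joined to $j<k$ when $X^k_j=1$. Call the resulting infinite graph $G$. The *recursive Markov random graph* $G_n=G^r_{n,p}$ is its subgraph induced on $\{1,\dots,n\}$.

Gupte and Zhu proved that w.h.p. $\alpha(G_n)\ge\frac{\gamma}{2+\epsilon}\frac n{\log n}$. Let $g(G_n)$ be the size of the greedy output in the natural order $1,2,\dots,n$. They showed that w.h.p. $g(G_n)=\Omega(n^{\gamma/(1+\gamma)})$, which gives a performance ratio $\alpha/g=O(n^{1/(1+\gamma)})$. Since early vertices tend to have the largest degrees, they suggested that the natural order is the worst one. They also bounded the ratio of the minimum-degree rule by $O(\log n)$, and asked whether the greedy algorithm has ratio $\Omega(\log n)$. We know of no published improvement of these greedy bounds. This paper determines how far each of them can be improved.

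**Outline.** Section 2 states the results and relates them to earlier work. Section 3 introduces the quantity that drives the analysis. Section 4 states three technical lemmas, whose proofs are postponed to Section 8. The two theorems are proved in Sections 5 and 6. Section 7 treats dominating sets and the minimum-degree rule.

**Notation.** Intervals consist of integers, $[n]=\{1,\dots,n\}$, and logarithms are natural. We write
$$c:=1/\gamma,\qquad L:=\log n,\qquad \lambda:=\log\log n.$$
The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $p$ and $r$, as do all implied constants. A statement holds *w.h.p.* if its probability tends to 1. It holds *eventually* if, almost surely, it holds for all values of its parameter beyond a random threshold.

## 2 Summary of Results

The parameters $p,r\in(0,1)$ are fixed in all statements. Our main result locates both $i(G_n)$ and $g(G_n)$ to second order.

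**Theorem 1.** *There are almost surely finite random variables $\xi\ge\xi_0$ such that, eventually,*
$$i(G_n)=\frac{\gamma n}{\log n+\xi}+O\!\left(\frac{n(\log\log n)^3}{\log^3n}\right),\qquad g(G_n)=\frac{\gamma n}{\log n+\xi_0}+O\!\left(\frac{n}{\log^3n}\right).$$

In particular, every maximal independent set is asymptotically at least twice as large as the bound in [4] for the maximum one. The next theorem shows that the two constants are distinct and that neither is deterministic.

**Theorem 2.** *Almost surely $\xi>\xi_0$. Moreover, $\mathbb P\{\xi_0>x\}>0$ for every real $x$.*

The exponent $\gamma/(1+\gamma)$ from [4] is thus far from the truth for the greedy algorithm. It becomes exact when independence is dropped.

**Proposition 3.** *W.h.p. $\operatorname{dom}(G_n)=\Theta(n^{\gamma/(1+\gamma)})$.*

The minimum-degree greedy algorithm [5] repeatedly selects a vertex of least degree in the remaining graph and deletes it together with its neighbours.

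**Proposition 4.** *W.h.p. the minimum-degree greedy algorithm selects $\Omega(n)$ vertices of $G_n$, however ties are broken.*

### 2.1 Some Consequences

The performance ratio of an algorithm on $G_n$ is $\alpha(G_n)$ divided by the size of its output. The question from [4] about a ratio of $\Omega(\log n)$ has opposite answers for the two algorithms considered there.

**Corollary 5.** *W.h.p. the natural order and the worst order both have performance ratio $\Theta(\log n)$, and the minimum-degree rule has ratio $O(1)$. Almost surely $g(G_n)/i(G_n)\to1$, while*
$$\frac{\log^2n}{n}\,\bigl(g(G_n)-i(G_n)\bigr)\longrightarrow\gamma(\xi-\xi_0)>0.$$

*Proof.* Proposition 4 gives $\alpha(G_n)=\Theta(n)$ w.h.p. and the bounded ratio. The rest follows from Theorems 1 and 2. ∎

We also obtain the exact scale of the fluctuations of $i(G_n)$.

**Corollary 6.** *There are deterministic real intervals of lengths $b_n$ that contain $i(G_n)$ w.h.p. if and only if $b_n\log^2n/n\to\infty$.*

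*Proof.* By Theorem 1, $(L^2/n)(i(G_n)-\gamma n/L)\to-\gamma\xi$ almost surely. The limit is finite, which gives sufficiency. By Theorem 2 it is not supported on any bounded interval, which gives necessity. ∎

### 2.2 Discussion

The closest earlier work concerns the random sieve of Hawkins [6]. That sieve is the natural-order greedy algorithm on $\{2,3,\dots\}$ when each pair $j<k$ is joined independently with probability $1/j$. Its output satisfies a prime number theorem [12]. Much finer asymptotics, involving a random constant, were found by Neudecker and Williams [10] and, using martingales, by Heyde [7]. Lorch [8] treats other sieving probabilities. Our formula for $g(G_n)$ adapts this theory to Markov edges, and the martingale in Section 4.2 comes from it.

Those papers follow a single run of the sieve, whereas $i(G_n)$ is a minimum over all maximal independent sets. We begin with a first-moment bound on the weight of every independent set. Allen, Dhawan and Noel [1] prove a bound in a similar spirit for uniform attachment graphs, in their work on fractional colouring. Our first-moment bound loses a constant factor.

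The main new step removes this loss. We value an independent subset of $[m]$ by the limiting constant of the sieve started from it. We then show that extending the freedom of choice from $[m]$ to $[2m]$ raises the best value by only $O((\log\log m)^3/\log^2m)$. These gains are summable over doublings, and the limiting value determines $\xi$.

We leave two questions open.

**Question 1.** Is the distribution of $\xi$ continuous?

**Question 2.** Does $\operatorname{dom}(G_n)/n^{\gamma/(1+\gamma)}$ converge in probability?

## 3 Preliminaries on $G^r_{n,p}$

Let $U^k_j$, for $1\le j<k$, be independent and uniform on the real unit interval. We realise the chains by setting $X^k_j=1$ exactly when $U^k_j\le p_{j-1}(1-\gamma X^k_{j-1})$. The variables with upper index $k$ form *row* $k$, and $\mathcal F_k$ is the $\sigma$-field generated by rows $1,\dots,k$.

Let $H$ be the graph that joins $j<k$ when $U^k_j\le p_{j-1}$. Its edges are independent and $G\subseteq H$. A pair $j<k$ is an edge of $H$ but not of $G$ with probability at most $p_{j-1}^2$, since this requires $X^k_{j-1}=1$.

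For a finite set $S$ of vertices, define
$$q(S):=\mathbb P\{X_j=0\text{ for all }j\in S\},\qquad Q(S):=\frac1{q(S)},\qquad w(S):=\sum_{j\in S}\frac cj .$$
Thus a vertex beyond $\max S$ has no neighbour in $S$ with probability $q(S)$. The function $Q$ is at least 1 and is increasing under inclusion. For any set $S$ we abbreviate $Q_t(S):=Q(S\cap[t])$.

**Lemma 7.** *We have $p_{k-1}=c/k+O(k^{-2}\log 2k)$. For $S\subseteq[k-1]$,*
$$Q(S\cup\{k\})=(1+\theta(S,k))\,Q(S),\qquad 0\le\theta(S,k)=\frac ck+O\!\left(\frac{\log 2k}{k^2}\right).\tag{1}$$
*Consequently, for $m\ge0$, $J\subseteq[m]$ and finite $S\subseteq(m,\infty)$,*
$$\log Q(J\cup S)=\log Q(J)+w(S)+O\bigl((m+1)^{-1/2}\bigr).\tag{2}$$

*Proof.* For $j\ge1$ the recursion gives $1/p_{j+1}-1/p_j=\gamma/(1-\gamma p_j)$. This is at least $\gamma$, so $p_j\le c/j$. It therefore equals $\gamma+O(1/j)$. Hence $1/p_j=\gamma j+O(\log 2j)$, which proves the first claim.

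Let $E$ be the event that the chain vanishes on $S$. Then
$$\beta:=\mathbb P\{X_k=1\mid E\}=p_{k-1}\bigl(1-\gamma\,\mathbb P\{X_{k-1}=1\mid E\}\bigr).$$
The last probability is zero if $k=1$ or $k-1\in S$, and is at most $p_{k-2}$ otherwise. So $\beta=p_{k-1}+O(k^{-2})$ and $\beta\le p<1$. Since $\theta=\beta/(1-\beta)$, we get (1). Adding the elements of $S$ in increasing order and taking logarithms gives (2). ∎

In particular, $Q([k])=\Theta(k^c)$, and a pair $j<k$ is an edge of $H$ with probability $\Theta(1/j)$.

Besides the Chebyshev and Chernoff bounds, we use three standard inequalities [2, 9].

- *Azuma–Hoeffding.* If martingale differences satisfy $|\Delta_k|\le b_k$, then the probability that some partial sum exceeds $x$ in absolute value is at most $2\exp(-x^2/(2\sum b_k^2))$.
- *McDiarmid.* Suppose $Z$ is a function of at most $N$ independent variables, and changing one of them changes $Z$ by at most $b$. Then $\mathbb P\{Z\ge\mathbb EZ+x\}\le\exp(-2x^2/(Nb^2))$.
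- *Efron–Stein.* If those variables are Bernoulli with means $\rho_e$, then $\operatorname{Var}Z\le b^2\sum_e\rho_e$.

## 4 Technical Lemmas

The estimates in this section hold simultaneously for all sets of the stated kind, so they apply to sets chosen after seeing the graph. The powers of logarithms have not been optimised.

### 4.1 Growth along an Independent Set

**Lemma 8.** *Eventually in $s$, every independent set $I$ of $G$ and every $t\ge s$ satisfy*
$$Q_t(I)\le2Q_s(I)+C\log(2t/s)\qquad\text{and}\qquad Q_t(I)\le C\log t.$$

### 4.2 Convergence of Greedy Continuations

For $m\ge0$ and $J\subseteq[m]$, define the *greedy continuation* $\Gamma=\Gamma(J,m)$ as follows. We set $\Gamma\cap[m]=J$, and a vertex $k>m$ belongs to $\Gamma$ exactly when it has no neighbour in $\Gamma\cap[k-1]$. If $J$ is independent, then so is $\Gamma$. Also $g(G_n)=|\Gamma(\emptyset,0)\cap[n]|$.

Fix a deterministic pair $(J,m)$, and write $Q_k=Q_k(\Gamma)$ and $\theta_k=\theta(\Gamma\cap[k-1],k)$. For $k>m$ we have $\mathbb P\{k\in\Gamma\mid\mathcal F_{k-1}\}=1/Q_{k-1}$. Hence
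$$\Delta_k:=Q_k-Q_{k-1}-\theta_k=\theta_k\bigl(Q_{k-1}\mathbf 1_{k\in\Gamma}-1\bigr)\tag{3}$$
is a martingale difference.

**Lemma 9.** *Almost surely, the limit*
$$\Phi(J,m):=\lim_{t\to\infty}\bigl(Q_t(\Gamma(J,m))-c\log t\bigr)$$
*exists and is finite for every $m\ge0$ and every independent $J\subseteq[m]$. Eventually in $n$, statements (i) and (ii) hold for all such pairs, with $\Gamma=\Gamma(J,m)$.*

*(i) If $m\le n/L^{10}$, then*
$$|Q_n(\Gamma)-cL-\Phi(J,m)|\le\frac2{L^{2}}\qquad\text{and}\qquad|\Gamma\cap[n]|\ge \frac n{Q_n(\Gamma)}-\frac{2n}{L^3}.$$

*(ii) If $m\le n/L^{14}$ and $Q_n(\Gamma)\ge cL/3$, then*
$$|\Gamma\cap[n]|=\frac n{cL+\Phi(J,m)-c}+O\!\left(\frac n{L^3}\right).$$

*For a single starting set that does not depend on later rows, no gap between $m$ and $n$ is needed:*

*(iii) If $J_n\subseteq[n]$ is an $\mathcal F_n$-measurable independent set, then w.h.p. $\Phi(J_n,n)=Q(J_n)-cL+O(n^{-1/3})$.*

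### 4.3 Short Paths among Undominated Vertices

A *path* is an ordered triple $(x,u,y)$ of distinct vertices such that $xu$ and $uy$ are edges of $H$. For a finite set $A$, let
$$T_1(A):=\#\{\text{paths }(x,u,y)\text{ in }A\text{ with }x<u\},\qquad T_2(A):=\sum_{\substack{\text{paths }(x,u,y)\text{ in }A\\u<x<y}}\frac u{xy}.$$
For $N$ a power of two, put
$$\ell=\log N,\qquad W=(N/\ell^{16},N],\qquad m_0=\lfloor N/\ell^{110}\rfloor.$$
For $J_0\subseteq[m_0]$, let $A(J_0)$ be the set of vertices in $W$ with no $G$-neighbour in $J_0$.

**Lemma 10.** *Eventually in $N$, every $J_0\subseteq[m_0]$ satisfies*
$$T_1(A(J_0))\le Cq(J_0)^3N\log^2\ell+N\ell^{-4},\qquad T_2(A(J_0))\le Cq(J_0)^3\log^3\ell+\ell^{-4}.$$

## 5 Smallest Maximal Independent Sets

### 5.1 Comparison with a greedy continuation

We first show that an independent set gains little by departing from the greedy rule on a range of polylogarithmic ratio.

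**Proposition 11.** *Eventually in $n$, the following holds. Let $n/L^{15}\le m\le n$, let $I\subseteq[n]$ be independent with $Q(I)\ge\sqrt L$, and put $\Gamma=\Gamma(I\cap[m],m)\cap[n]$. Then $Q(\Gamma)\le3Q(I)$ and*
$$Q(I)\le Q(\Gamma)+\frac{C\lambda^3}{Q(I)^2}.\tag{4}$$
*If $I$ is also maximal in $G_n$, then*
$$|I|\ge|\Gamma|-\frac{Cn\lambda^2}{Q(I)^3}.\tag{5}$$

*Proof.* Let $N$ be the power of two with $n\le N<2n$, and use the notation of Section 4.3. For large $n$ we have $(m,n]\subseteq W$ and $m_0\le m$. Put $J_0=I\cap[m_0]=\Gamma\cap[m_0]$ and $A=A(J_0)$. The sets $I$ and $\Gamma$ are independent and agree on $[m]$, so their symmetric difference lies in $A$.

By Lemma 8, both $Q(I)$ and $Q(\Gamma)$ lie between $Q(J_0)$ and $2Q(J_0)+C\lambda$. Since $Q(I)\ge\sqrt L$, this gives $q(J_0)\le3/Q(I)$ and $Q(\Gamma)\le3Q(I)$. Lemma 8 also gives $Q(I)\le CL$, so the additive errors in Lemma 10 can be absorbed:
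$$T_1(A)\le\frac{Cn\lambda^2}{Q(I)^3},\qquad T_2(A)\le\frac{C\lambda^3}{Q(I)^3}.\tag{6}$$

Each $x\in I\setminus\Gamma$ was rejected by the greedy rule, so we may choose a neighbour $\phi(x)\in\Gamma$ with $\phi(x)<x$. As $I$ is independent, $\phi(x)\in\Gamma\setminus I$.

Real numbers $0\le z_x\le1$ satisfy $\sum_xz_x-1\le\sum_{x<y}z_xz_y$, by Bonferroni's inequality for independent events with these probabilities. For $u\in\Gamma\setminus I$, apply this to $z_x=u/x$ with $x\in\phi^{-1}(u)$, and multiply by $c/u$:
$$\sum_{x\in\phi^{-1}(u)}\frac cx-\frac cu\le c\sum_{\substack{x,y\in\phi^{-1}(u)\\x<y}}\frac u{xy}.$$
Summing over $u$ gives $w(I)-w(\Gamma)\le cT_2(A)$. By (2) and (6),
$$1-\frac{Q(\Gamma)}{Q(I)}\le\log\frac{Q(I)}{Q(\Gamma)}\le cT_2(A)+O(m^{-1/2})\le\frac{C\lambda^3}{Q(I)^3}.$$
This is (4).

Now let $I$ be maximal. Each $y\in\Gamma\setminus I$ has a neighbour $f(y)\in I$, and $f(y)\notin\Gamma$ because $\Gamma$ is independent. At most $|I\setminus\Gamma|$ of these vertices satisfy $y=\phi(f(y))$, since such vertices lie in the image of $\phi$. Every other $y$ is the last entry of the path $(\phi(f(y)),f(y),y)$, which is counted by $T_1(A)$. Thus $|\Gamma\setminus I|\le|I\setminus\Gamma|+T_1(A)$, and (6) gives (5). ∎

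### 5.2 The best limiting constant

Define
$$\Phi_m:=\max\{\Phi(J,m):J\subseteq[m]\text{ independent}\}.$$
A greedy continuation from $m$ is also a greedy continuation from any later point. So $\Phi_m$ is nondecreasing in $m$, and we denote its limit by $\Phi_\infty$.

**Lemma 12.** *Almost surely $\Phi_\infty<\infty$. Eventually, $\Phi_\infty-\Phi_m\le C(\log\log m)^3/\log m$.*

*Proof.* Let $m$ be large and put $n=\lceil m\log^{11}m\rceil$, so that $n/L^{15}\le m$ and $2m\le n/L^{10}$. Choose $J'\subseteq[2m]$ attaining $\Phi_{2m}$, and set
$$I=\Gamma(J',2m)\cap[n],\qquad\Gamma=\Gamma(I\cap[m],m)\cap[n].$$
Lemma 9(i) applies to both continuations and gives
$$Q(I)\ge cL+\Phi_{2m}-2L^{-2},\qquad Q(\Gamma)\le cL+\Phi_m+2L^{-2}.$$
Since $\Phi_{2m}\ge\Phi_0>-\infty$, eventually $Q(I)\ge cL/2$. Then (4) yields
$$\Phi_{2m}-\Phi_m\le Q(I)-Q(\Gamma)+4L^{-2}\le\frac{C(\log\log m)^3}{\log^2m}.$$
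Summing this bound over $m,2m,4m,\dots$ proves both claims. ∎

### 5.3 Proof of Theorem 1

Set
$$\xi_0:=\gamma\Phi_0-1,\qquad\xi:=\gamma\Phi_\infty-1.$$
The formula for $g(G_n)$ is Lemma 9(ii) for the pair $(\emptyset,0)$. Its hypothesis holds eventually because $Q_n=cL+\Phi_0+o(1)$. For the rest of the proof let $m=\lfloor n/L^{14}\rfloor$.

*Upper bound on $i(G_n)$.* Choose $J$ attaining $\Phi_m$. The independent set $\Gamma(J,m)\cap[n]$ dominates $(m,n]$, so adding at most $m$ vertices makes it maximal in $G_n$. Since $\Phi_m\ge\Phi_0$, part (i) of Lemma 9 shows that part (ii) applies. Together with Lemma 12, it gives
$$i(G_n)\le\frac n{cL+\Phi_m-c}+O\!\left(\frac n{L^3}\right)=\frac{\gamma n}{L+\xi}+O\!\left(\frac{n\lambda^3}{L^3}\right).$$

*Lower bound on $i(G_n)$.* To use Proposition 11 we need a crude bound on $Q$.

**Claim.** *Eventually, every dominating set $D$ of $G_n$ with $|D|\le2\gamma n/L$ has $Q(D)\ge\sqrt L$.*

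Fix a set $D\subseteq[n]$ of this size with $q(D)>L^{-1/2}$. There are at least $n/3$ vertices $v\in(n/2,n]\setminus D$. For each of them consider two events:

- $v$ has no earlier $G$-neighbour in $D$. This has probability at least $q(D)$ and depends only on row $v$.
- $v$ has no later $H$-neighbour in $D$. This has probability at least $1-C|D|/n\ge1/2$ and depends only on the variables $U^k_v$ with $k\in D$.

All these events use disjoint sets of variables, and $v$ is undominated if both of its events occur. So $D$ dominates with probability at most $\exp(-n/(6\sqrt L))$. There are only $\exp(O(n\lambda/L))$ choices of $D$. The Borel–Cantelli lemma proves the claim.

Let $I$ be a smallest maximal independent set of $G_n$, and put $J=I\cap[m]$ and $\Gamma=\Gamma(J,m)\cap[n]$. The upper bound gives $|I|\le2\gamma n/L$ eventually, so $Q(I)\ge\sqrt L$. By (5) and Lemma 9(i),
$$|I|\ge\frac n{Q(\Gamma)}-\frac{2n}{L^3}-\frac{Cn\lambda^2}{Q(I)^3}=(1-o(1))\frac n{Q(\Gamma)},$$
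where we used $Q(\Gamma)\le3Q(I)\le CL$. Comparing with $|I|\le2\gamma n/L$ gives $Q(\Gamma)\ge cL/3$, and hence $Q(I)\ge cL/9$. We may now combine (5) with Lemma 9(ii):
$$|I|\ge\frac n{cL+\Phi(J,m)-c}-\frac{Cn\lambda^2}{L^3}\ge\frac{\gamma n}{L+\xi}-\frac{Cn\lambda^2}{L^3}.$$
The last step uses $\Phi(J,m)\le\Phi_\infty$; the denominators are positive by Lemma 9(i). ∎

## 6 The Second-Order Constants

This section proves Theorem 2. Throughout, $\Gamma=\Gamma(\emptyset,0)$ and $Q_k=Q_k(\Gamma)$.

### 6.1 The constants differ

Let $m\to\infty$, and let $A$ be the set of vertices in $(2m,3m]$ with no neighbour in $\Gamma\cap[2m]$. Given $\mathcal F_{2m}$, its size is binomial with parameters $m$ and $1/Q_{2m}$. By Lemma 9, w.h.p. $|A|=\Theta(m/\log m)$.

The set $A$ is determined by the variables $U^k_j$ with $j\le2m$. Condition on these variables, and suppose that $A$ has the size just stated. The edges of $H[A]$ remain independent, each with probability $\Theta(1/m)$.

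Let $Z$ count the components of $H[A]$ that consist of three vertices $u<x<y$ and exactly the two edges $ux$ and $uy$. Each triple in $A$ forms such a component with probability $\Theta(m^{-2})$. So $Z$ has conditional mean $\Theta(m/\log^3m)$. Changing one edge changes $Z$ by at most 2, so its conditional variance is $O(m)$ by Efron–Stein. Thus w.h.p. $Z=\Omega(m/\log^3m)$.

The expected number of edges of $H$ in $(2m,3m]$ that are missing from $G$ is $O(1)$. Hence w.h.p. $G[A]$ also has $\Omega(m/\log^3m)$ components of this form.

The set $\Gamma\cap(2m,3m]$ is the natural-order greedy output on $G[A]$, so it contains exactly the vertex $u$ from each such component. Starting from $\Gamma\cap[3m]$, replace $u$ by $x$ and $y$ in all these components. This gives an $\mathcal F_{3m}$-measurable independent set $J$. Each replacement raises $w$ by at least
$$\frac{2c}{3m}-\frac c{2m}=\frac c{6m}.$$
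By (2) and $Q_{3m}\ge1$, w.h.p. $Q(J)-Q_{3m}=\Omega(\log^{-3}m)$.

Apply Lemma 9(iii) to both $J$ and $\Gamma\cap[3m]$. We find that w.h.p.
$$\Phi_\infty-\Phi_0\ge\Phi(J,3m)-\Phi_0=Q(J)-Q_{3m}+O(m^{-1/3})>0.$$
The event $\{\Phi_\infty>\Phi_0\}$ does not depend on $m$, so it has probability 1.

### 6.2 The constants are unbounded

By (3), $M_t=Q_t-\sum_{k\le t}\theta_k$ is a martingale. By (1), $\sum_{k\le t}\theta_k=c\log t+O(1)$ with a deterministic error bound. Thus $\mathbb EQ_t=O(\log 2t)$, and
$$\mathbb E\Delta_k^2\le\mathbb E[\theta_k^2Q_{k-1}]=O(k^{-2}\log 2k).$$
The martingale therefore converges almost surely and in mean square to a limit $M_\infty$, and $|\Phi_0-M_\infty|\le C$.

For every $k$, the graph $G_k$ has no edges with positive probability. On that event,
$$\mathbb E[M_\infty\mid\mathcal F_k]=M_k=Q([k])-c\log k+O(1).$$
The right side tends to infinity with $k$, since $Q([k])=\Theta(k^c)$. So no constant bounds $M_\infty$ from above almost surely. The same then holds for $\xi_0$. ∎

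## 7 Dominating Sets and the Minimum-Degree Rule

**Proof of Proposition 3.** Let $\nu=n^{1/(1+c)}=n^{\gamma/(1+\gamma)}$. For $k=\lceil\nu\rceil$, the number of vertices in $(k,n]$ with no neighbour in $[k]$ is binomial with mean $\Theta(nk^{-c})=\Theta(\nu)$. Adding these vertices to $[k]$ gives a dominating set, of size $O(\nu)$ w.h.p.

For the lower bound take $K=\lfloor\epsilon\nu\rfloor$, with the constant $\epsilon>0$ so small that $nq([K])\ge4K$ for large $n$. W.h.p. at least $K$ vertices of $(n/2,n]$ have no neighbour in $[K]$. Let $B$ consist of the first $K$ of them. This set depends only on the variables $U^k_j$ with $j\le K$, and we condition on those variables. Since $c>1$, we have $K^2/n\to0$, so w.h.p. $B$ spans no edge of $H$.

For $v\in(K,n]\setminus B$, let $d_v$ be the number of $H$-neighbours of $v$ in $B$. The $d_v$ are independent, and each is a sum of independent Bernoulli variables with total mean $\mu_v\le CK/v\le C$. The $j$th factorial moment of $d_v$ is at most $\mu_v^j$. Hence $Y=\sum_vd_v(d_v-1)$ has mean and variance $O(\sum_v\mu_v^2)=O(K)$. So w.h.p. $Y\le CK$.

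A vertex of $[K]$ dominates no vertex of $B$, and a vertex of $B$ dominates only itself within $B$. Every dominating set $D$ therefore satisfies
$$K\le|D|+\sum_{v\in D\setminus([K]\cup B)}\max\{d_v-1,0\}\le|D|+\sqrt{|D|\,Y},$$
by Cauchy–Schwarz. It follows that $|D|=\Omega(K)$. ∎

**Proof of Proposition 4.** We establish two properties that hold w.h.p.

First, every $R\subseteq[n]$ spans at most $Cn(w(R)+1)$ edges. Indeed, the number of edges of $H[R]$ has mean $\mu\le Cnw(R)$. By the exponential Markov inequality, it exceeds $2\mu+n$ with probability at most $e^{(e-1)\mu-2\mu-n}\le e^{-n}$. There are $2^n$ choices of $R$.

Second, let $S\subseteq[n]$ have size $k\ge\sqrt n$, and let $R$ be the set of vertices of $G_n$ that $S$ does not dominate. Then
$$w(R)\le C\log(en/k).\tag{7}$$
To see this, fix $S$ and a set $R'\subseteq[1,k/2]$. At least $k/2$ vertices of $S$ exceed $k/2$, and the probability that none of them has a neighbour in $R'$ is at most $q(R')^{k/2}$. There are at most $(2en/k)^k$ pairs $(S,R')$. So the probability that this happens for some pair with $Q(R')\ge(4en/k)^2$ is at most $2^{-k}$. These bounds sum to $o(1)$ over $k\ge\sqrt n$. Taking $R'=R\cap[1,k/2]$ and using (2), we get $w(R')\le C\log(en/k)$. The whole interval $(k/2,n]$ also has weight at most $C\log(en/k)$, which proves (7).

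Now suppose that the algorithm has selected $k$ vertices and that at least $n/2$ vertices remain. The remaining set $R$ has $w(R)\le C\log(en/(k+1))$. This follows from (7) if $k\ge\sqrt n$, and from $w([n])\le CL$ otherwise. By the first property, the next step deletes at most $C\log(en/(k+1))$ vertices.

Let $K$ be the first step after which fewer than $n/2$ vertices remain. Then
$$\frac n2\le C\sum_{k=1}^K\log\frac{en}k\le CK\log\frac{e^2n}K,$$
which forces $K=\Omega(n)$. ∎

## 8 Proofs for the Technical Lemmas

### 8.1 Proof of Lemma 8

Fix $S\subseteq[t]$ of size $a$. The rows are independent, so (2) gives
$$\mathbb P\{S\text{ is independent}\}=\prod_{k\in S}q(S\cap[k-1])\le\prod_{k\in S}Cq(S)\,e^{w(S\cap[k,t])}.$$
Moreover,
$$\sum_{k\in S}w(S\cap[k,t])=\sum_{j\in S}\frac cj\,|S\cap[j]|\le ca.$$
The probability is therefore at most $(C_1q(S))^a$ for a constant $C_1$.

There are at most $(et/a)^a$ sets of size $a$. So the expected number of independent ones with $q(S)\le a/(2eC_1t)$ is at most $2^{-a}$. The sum over $a\ge3\log t$ is $O(t^{-2})$. By Borel–Cantelli, eventually in $t$, every independent set $I$ satisfies
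$$|I\cap[t]|\le\frac{Ct}{Q_t(I)}+3\log t.\tag{8}$$

Let $s$ be large and $s\le t\le2s$. By (2) and (8),
$$1-\frac{Q_s(I)}{Q_t(I)}\le\log\frac{Q_t(I)}{Q_s(I)}\le\frac cs\,|I\cap[t]|+Cs^{-1/2}\le\frac C{Q_t(I)}+Cs^{-1/2}.$$
Hence $(1-Cs^{-1/2})\,Q_t(I)\le Q_s(I)+C$.

For general $t\ge s$, iterate this inequality along $s,2s,4s,\dots,t$. There are $O(\log(2t/s))$ steps, and $\prod_{j\ge0}(1-C(2^js)^{-1/2})\ge1/2$ for large $s$. This gives the first assertion. For the second, fix one $s_0$ for which the first assertion holds, and use $Q_{s_0}(I)\le Q([s_0])\le\log t$ for large $t$. ∎

### 8.2 Proof of Lemma 9

Fix a deterministic pair $(J,m)$, with $J$ not necessarily independent. Truncate the differences in (3) by setting
$$\Delta'_k=\Delta_k\mathbf 1\{Q_{k-1}\le\log^2k\}.$$
These are still martingale differences, and $|\Delta_k'|\le Ck^{-1}\log^2k$. For $n\ge\max\{m,3\}$, the Azuma–Hoeffding inequality gives
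$$\mathbb P\Bigl\{\sup_{t\ge n}\Bigl|\sum_{n<k\le t}\Delta'_k\Bigr|>x\Bigr\}\le2\exp\Bigl(-\frac{x^2n}{CL^4}\Bigr),\tag{9}$$
$$\mathbb P\Bigl\{\Bigl|\sum_{m<k\le n}\Bigl(\mathbf 1_{k\in\Gamma}-\frac1{Q_{k-1}}\Bigr)\Bigr|>\frac n{L^3}\Bigr\}\le2\exp\Bigl(-\frac n{2L^6}\Bigr).\tag{10}$$
Take $x=L^{-2}$. There are at most $2^{1+n/L^{10}}$ pairs $(J,m)$ with $m\le n/L^{10}$. By a union bound and Borel–Cantelli, eventually neither event occurs for any of these pairs.

By Lemma 8, eventually in $n$, we have $\Delta'_k=\Delta_k$ for all $k>n$, all $m\le n$ and all independent $J\subseteq[m]$. For these pairs, (1) gives
$$(Q_t-c\log t)-(Q_n-cL)=\sum_{n<k\le t}\Delta'_k+O(n^{-1/2})\qquad(t\ge n).\tag{11}$$
When $m\le n/L^{10}$, the right side is eventually at most $2L^{-2}$ in absolute value. So $Q_t-c\log t$ is a Cauchy sequence for each independent $J$, and $\Phi(J,m)$ exists. Letting $t\to\infty$ proves the first inequality in (i).

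The second inequality in (i) follows from (10), because
$$\sum_{m<k\le n}\frac1{Q_{k-1}}\ge\frac{n-m}{Q_n}\ge\frac n{Q_n}-\frac n{L^3}.$$

For (ii), put $\Lambda=cL+\Phi(J,m)$. By (i), $\Lambda\ge cL/4$. For $n/L^3<k\le n$ we may apply (i) with $k-1$ in place of $n$, obtaining
$$Q_{k-1}=\Lambda-c\log(n/k)+O(L^{-2}).$$
Since $\log(n/k)\le3\lambda$ in this range,
$$\frac1{Q_{k-1}}=\frac1\Lambda+\frac{c\log(n/k)}{\Lambda^2}+O\!\left(\frac{1+\log^2(n/k)}{L^3}\right).$$
Over the same range, $\sum\log(n/k)=n+O(n\lambda/L^3)$ and $\sum\log^2(n/k)=O(n)$. The indices $k\le n/L^3$ and the set $J$ contribute $O(n/L^3)$. By (10),
$$|\Gamma\cap[n]|=\frac n\Lambda+\frac{cn}{\Lambda^2}+O\!\left(\frac n{L^3}\right)=\frac n{\Lambda-c}+O\!\left(\frac n{L^3}\right).$$

For (iii), note that for deterministic $J\subseteq[n]$ the continuation $\Gamma(J,n)$ is independent of $\mathcal F_n$. So (9) holds with $m=n$ and $J=J_n$, by conditioning on $\mathcal F_n$. Take $x=n^{-1/3}$ and let $t\to\infty$ in (11). ∎

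### 8.3 Proof of Lemma 10

We first bound the two counts on the whole of $W$. Since $\sum_{x\in W}1/x=O(\log\ell)$, Lemma 7 gives
$$\mathbb ET_1(W)\le C\sum_{u\in W}\log\ell\,\Bigl(\log\ell+\frac Nu\Bigr)\le CN\log^2\ell,$$
$$\mathbb ET_2(W)\le C\sum_{u,x,y\in W}\frac u{xy}\cdot\frac1{u^2}\le C\log^3\ell.$$

Let $T$ be either $T_1$ or $N\ell^{-16}T_2$. In both cases $T$ is a sum of path indicators with deterministic coefficients between 0 and 1. Every edge of $H[W]$ has probability at most $\rho=C\ell^{16}/N$.

Two path indicators are independent unless the paths share an edge. If they do, their union has either three edges on at most four vertices, or two edges on three vertices. Thus
$$\operatorname{Var}T(W)=O(N^4\rho^3+N^3\rho^2)=O(N\ell^{48}).$$
By the Chebyshev and Chernoff bounds, with probability $1-O(N^{-1/4})$ we have
$$T(W)\le\mathbb ET(W)+N^{2/3},\qquad\text{and }H[W]\text{ has maximum degree at most }\ell^{17}.\tag{12}$$

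Condition on a graph $H[W]$ satisfying (12), and fix $J_0\subseteq[m_0]$. Whether $k\in A(J_0)$ depends only on the variables $U^k_j$ with $j\le m_0$, which play no part in $H[W]$. So the vertices of $W$ belong to $A(J_0)$ independently, each with probability $q(J_0)$. The conditional mean of $T(A(J_0))$ is therefore $q(J_0)^3T(W)$.

Each vertex lies in at most $3\ell^{34}$ paths within $W$. McDiarmid's inequality gives
$$\mathbb P\Bigl\{T(A(J_0))>q(J_0)^3T(W)+\frac N{2\ell^{20}}\ \Big|\ H[W]\Bigr\}\le\exp\Bigl(-\frac N{18\ell^{108}}\Bigr).$$
There are at most $2^{N/\ell^{110}}$ choices of $J_0$. The total failure probability, including that of (12), is summable over powers of two. Hence, eventually, every $J_0$ satisfies
$$T(A(J_0))\le q(J_0)^3\,\mathbb ET(W)+N\ell^{-20}.$$
Substituting the two choices of $T$ proves the lemma. ∎

## References

1. P. Allen, A. Dhawan and J. A. Noel. Sharp bounds for the fractional chromatic number of high-girth $d$-degenerate graphs. arXiv:2607.26271, 2026.
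2. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
3. G. R. Grimmett and C. J. H. McDiarmid. On colouring random graphs. *Math. Proc. Cambridge Philos. Soc.* 77 (1975), 313–324.
4. A. Gupte and Y. Zhu. Large independent sets in recursive Markov random graphs. arXiv:2207.04514, 2022.
5. M. M. Halldórsson and J. Radhakrishnan. Greed is good: approximating independent sets in sparse and bounded-degree graphs. *Algorithmica* 18 (1997), 145–163.
6. D. Hawkins. The random sieve. *Math. Mag.* 31 (1957/58), 1–3.
7. C. C. Heyde. On asymptotic behavior for the Hawkins random sieve. *Proc. Amer. Math. Soc.* 56 (1976), 277–280.
8. J. Lorch. A generalized Hawkins sieve and prime $k$-tuplets. *Rocky Mountain J. Math.* 37 (2007), no. 2.
9. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989, 148–188.
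10. W. Neudecker and D. Williams. The "Riemann hypothesis" for the Hawkins random sieve. *Compositio Math.* 29 (1974), 197–200.
11. B. Wieland and A. P. Godbole. On the domination number of a random graph. *Electron. J. Combin.* 8 (2001), R37.
12. M. C. Wunderlich. The prime number theorem for random sequences. *J. Number Theory* 8 (1976), 369–371.
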